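# Minimax Risk Bounds for Lipschitz Estimators in Isotonic Piecewise Constant Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nondecreasing sequence of length $n$ with at most $k\ge2$ constant pieces, observed in independent $N(0,\sigma^2)$ noise, can be estimated at the minimax rate $\sigma^2k\log\log(16n/k)$. Gao, Han and Zhang obtained this rate from a non-convex least squares program. We show that, as $n/k\to\infty$, no convex penalty attains it, and we quantify the instability that it requires. Uniformly over $2\le k\le n$ and $0\le\epsilon\le1$, the minimax risk among estimators that are $(1+\epsilon)$-Lipschitz functions of the data equals
$$\sigma^2(k-1)\log\min\{n/k,\epsilon^{-2}\}+O\big(\sigma^2k\log\log(16n/k)\big).$$
The lower bound already holds for sums of steps of height $\sigma$. The upper bound is attained by an explicit strongly convex program that uses $\sigma$ and $\epsilon$ but not $k$.

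**Keywords:** Isotonic regression; convex penalties; Lipschitz estimators; minimax lower bounds; law of the iterated logarithm; transportation inequality.

## 1 Introduction

Let $X\sim N(\theta^*,\sigma^2I_n)$. Write $\mathcal M$ for the cone of nondecreasing vectors in $\mathbb R^n$, $\Theta_k$ for the vectors with at most $k$ constant pieces, and $\Theta_k^\uparrow=\Theta_k\cap\mathcal M$. Gao et al. [2017] proved that
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta_k^\uparrow}\mathbb E\|\hat\theta-\theta^*\|^2\asymp\sigma^2k\log\log(16n/k),\qquad 2\le k\le n. \tag{1}$$
The rate is achieved by least squares over the non-convex set $\Theta^\uparrow_k$. Their Proposition 2.1 shows that its convex relaxation, isotonic regression, has the larger worst-case risk of order $\sigma^2k\log(en/k)$.

One may hope to improve (1) by attaining it with a better convex method, namely
$$\hat\theta=\arg\min_\theta\big\{\tfrac12\|X-\theta\|^2+f(\theta)\big\} \tag{2}$$
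for some proper closed convex $f$. All such estimators are 1-Lipschitz functions of $X$. We therefore study
$$R_\epsilon(n,k)=\inf_T\sup_{\theta^*\in\Theta_k^\uparrow}\mathbb E\|T(X)-\theta^*\|^2,$$
where the infimum runs over all maps $T:\mathbb R^n\to\mathbb R^n$ with $\|T(x)-T(x')\|\le(1+\epsilon)\|x-x'\|$. The map may depend on $n$, $k$ and $\sigma$.

### 1.1 Lipschitz estimators: upper and minimax lower bounds

Our main result is that, for $2\le k\le n$, $0\le\epsilon\le1$ and a universal constant $C$,
$$-Ck\le\frac{R_\epsilon(n,k)}{\sigma^2}-(k-1)\log\min\Big\{\frac nk,\frac1{\epsilon^2}\Big\}\le Ck\log\log\frac{16n}k. \tag{3}$$
It has three consequences as $n/k\to\infty$.

(i) The best convex penalty has worst-case risk $(1+o(1))\sigma^2(k-1)\log(n/k)$. Isotonic regression has risk at most $\sigma^2k\log(en/k)$ [Bellec, 2018]. No convex penalty can therefore improve its worst case by more than a factor $k/(k-1)+o(1)$.

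(ii) Gao et al. [2017] found that the minimax rate over $\Theta_k$ jumps from $\sigma^2\log\log n$ at $k=2$ to $\sigma^2\log n$ at $k=3$. Since $\Theta_2^\uparrow\subset\Theta_2$, convex penalties pay $\sigma^2\log n$ already at $k=2$.

(iii) The rate (1) is attainable with Lipschitz constant $1+\epsilon$ if and only if $\epsilon\ge\{\log(n/k)\}^{-O(1)}$. When $\log(1/\epsilon)$ is of larger order than $\log\log(n/k)$, each change-point costs $(2+o(1))\sigma^2\log(1/\epsilon)$, until $\epsilon$ falls to $\sqrt{k/n}$.

### 1.2 Relation to earlier work

The earlier obstructions to (1) that we know concern particular estimators. Besides isotonic regression, total variation denoising misses the $\log\log n$ rate for two pieces; see Lemma 2.4 of Guntuboyina et al. [2020] and Remark 2.5 of Shen et al. [2020]. Its risk can be polynomial in $n$ when change-points are close [Fan and Guan, 2018].

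Oymak and Hassibi [2016] compute the small-noise risk of (2) for a given convex $f$. Barriers for whole families of penalties are known in linear regression. Zhang et al. [2017] treat coordinate-separable penalties. Celentano and Montanari [2019] treat convex penalties when the prior information is the empirical distribution of the coefficients. We know of no earlier bound that rules out (1) for all convex penalties, or that determines the dependence on $\epsilon$.

Our lower bound tests the error of an arbitrary estimator against the spikes that isotonic regression would produce near a change-point. It then compares pairs of change-point locations using the inequality of Talagrand [1996].

Our estimator draws on two older ideas: an endpoint penalty against spiking [Woodroofe and Sun, 1993], and non-convex penalties mild enough to keep the objective convex [Zhang, 2010; Selesnick et al., 2015]. Its analysis uses the min-max and martingale argument of Zhang [2002] and the dyadic splitting of Gao et al. [2017].

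### 1.3 Notation

For integers $a\le b$, let $(a:b]=\{a+1,\dots,b\}$ and $[n]=(0:n]$. The indicator vector of $I$ is $\mathbf 1_I$, the all-ones vector is $\mathbf 1$, and $\Pi_K$ is Euclidean projection onto $K$. For a random variable $W$, put $\|W\|_{L^2}=(\mathbb EW^2)^{1/2}$. We use
$$H_s=\sum_{i=1}^s\frac1i,\qquad \ell(x)=\log\log(16x),\qquad \Lambda_\epsilon(x)=\log\min\{x,\epsilon^{-2}\},$$
with $H_0=0$ and $0^{-2}=\infty$. On $[1,\infty)$, both $\ell$ and $\Lambda_\epsilon$ are concave and nondecreasing, $\ell\ge1$, and $\ell(x)/x$ is decreasing. The letter $C$ denotes universal positive constants.

### 1.4 Paper organization

Section 2 defines the estimator and states its risk bound. Section 3 states the lower bound and deduces (3). The proofs are in Section 4.

## 2 Risk bounds

Fix $\epsilon\in[0,1]$ and put $\delta=\epsilon/(1+\epsilon)$. For $0\le j\le\lfloor\log_2n\rfloor$, define
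$$\kappa_j=\frac{\delta}{4(j+1)(j+2)},\qquad \tau_j=6\sigma\sqrt{2^{-j}\log(j+2)}.$$
Let $\psi_j(u)$ be $\kappa_ju$ clipped to $[-\tau_j,\tau_j]$, and let $\rho_j(u)=\int_0^u\psi_j$ be the associated Huber function. Set
$$f_\epsilon(\theta)=\sum_j\Big\{\tau_j\sum_{i=1}^{2^j}(\theta_{n+1-i}-\theta_i)-\sum_{i=1}^{n-2^j}\rho_j(\theta_{i+2^j}-\theta_i)\Big\},$$
$$\hat\theta_\epsilon=\arg\min_{\theta\in\mathcal M}\big\{\tfrac12\|X-\theta\|^2+f_\epsilon(\theta)\big\}. \tag{4}$$
The linear part of $f_\epsilon$ suppresses spikes at the two ends of the sequence. The concave part does the same at a change-point, on those scales where the jump is large enough to saturate $\psi_j$.

**Theorem 2.1.** *For $\epsilon\in[0,1]$, the objective in (4) is strongly convex and $\hat\theta_\epsilon$ is a $(1+\epsilon)$-Lipschitz function of $X$. If $X\sim N(\theta^*,\sigma^2I_n)$ with $\theta^*\in\Theta_k^\uparrow$ and $2\le k\le n$, then*
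$$\mathbb E\|\hat\theta_\epsilon-\theta^*\|^2\le\sigma^2(k-1)\Lambda_\epsilon(n/k)+C\sigma^2k\log\log(16n/k).$$

**Remark 2.1.** With $\epsilon=1$, a single strongly convex program attains (1) for every $k\ge2$. The proof shows that $\hat\theta_\epsilon$ is the fixed point of $\theta\mapsto\Pi_{\mathcal M}(X-\nabla f_\epsilon(\theta))$. This map contracts by a factor $\delta\le1/2$ and can be evaluated in $O(n\log n)$ operations.

## 3 Minimax lower bounds

The lower bound uses only the staircases
$$\mathcal S_k=\Big\{\sigma\sum_{r=1}^{k-1}\mathbf 1_{(t_r:n]}:\ t_1,\dots,t_{k-1}\in\{0,\dots,n\}\Big\}\subset\Theta_k^\uparrow.$$

**Theorem 3.1.** *Let $2\le k\le n$, $\epsilon\in[0,1]$ and $X\sim N(\theta^*,\sigma^2I_n)$. Every $(1+\epsilon)$-Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ satisfies*
$$\max_{\theta^*\in\mathcal S_k}\mathbb E\|T(X)-\theta^*\|^2\ge\sigma^2(k-1)\{\Lambda_\epsilon(n/k)-C\}.$$

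**Corollary 3.1.** *For $2\le k\le n$ and $\epsilon\in[0,1]$, the bounds (3) hold, and*
$$R_\epsilon(n,k)\asymp\sigma^2k\big\{\log\log(16n/k)+\Lambda_\epsilon(n/k)\big\}.$$

**Remark 3.1.** The case $\epsilon=0$ covers (2) for every proper closed convex $f$, as well as averages and compositions of such estimators. If only $f+\delta\|\cdot\|^2/2$ is proper, closed and convex, with $\delta\le1/2$, then (2) is $(1-\delta)^{-1}$-Lipschitz. The estimator (4) has this form. Hence Corollary 3.1, with $\epsilon=\delta/(1-\delta)$, also gives the minimax risk among these weakly convex penalties. A penalty tuned from the data is covered only if the resulting map retains the Lipschitz bound.

**Remark 3.2.** Remark 3.2 of Gao et al. [2017] points out that a single step of known height can be estimated with risk $O(\sigma^2)$. Their lower bound accordingly lets the height vary with the location. For 1-Lipschitz estimators, steps of the known height $\sigma$ are already least favorable to first order.

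## 4 Proofs

By rescaling we take $\sigma=1$, and we write $Z=X-\theta^*$. Both proofs use the cone
$$K_s=\{v\in\mathbb R^s:v_1\ge\dots\ge v_s\ge0\}.$$
Each $v\in K_s$ can be written as $v=\sum_{t=1}^sc_t(v)\mathbf 1_{(0:t]}$, where $c_t(v)=v_t-v_{t+1}\ge0$ and $v_{s+1}=0$. The two lemmas of this section are proved in Section 4.3.

**Lemma 4.1.** *Let $y\sim N(0,I_s)$ and $P=\Pi_{K_s}y$. Then:*

*(a) $\langle y,v\rangle\le\langle P,v\rangle$ for all $v\in K_s$, and $c_t(P)\langle y-P,\mathbf 1_{(0:t]}\rangle=0$ for all $t$;*

*(b) $\mathbb E\|P\|^2=H_s/2$;*

*(c) $\mathbb EP_i^2\le2/i$ for all $i$, and $\|\sum_iP_i\|_{L^2}\le3\sqrt s$.*

### 4.1 Proofs of upper bounds

For $\theta\in\mathbb R^n$ and any integer $i$, put
$$F_j(i)=\begin{cases}\psi_j(\theta_{i+2^j}-\theta_i),&1\le i\le n-2^j,\\ \tau_j,&\text{otherwise.}\end{cases}$$
Differentiation shows that $g=\nabla f_\epsilon$ is given by
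$$g_i(\theta)=\sum_j\{F_j(i)-F_j(i-2^j)\}. \tag{5}$$
If $\theta\in\mathcal M$, then $0\le F_j(i)\le\tau_j$.

**Lemma 4.2.** *For $t\ge1$, we have $\Gamma(t):=\sum_j\tau_j\min\{2^j,t\}\le C\sqrt{t\,\ell(t)}$. If $\theta\in\mathcal M$ and $I\subset[n]$ is an interval, then $|\sum_{i\in I}g_i(\theta)|\le\Gamma(|I|)$.*

*Proof of Theorem 2.1.* The difference operator at lag $2^j$ has norm at most 2. Hence $g$ is Lipschitz with constant $4\sum_j\kappa_j\le\delta$, and the objective is $(1-\delta)$-strongly convex. Its minimizer is characterized by
$$\hat\theta_\epsilon=\Pi_{\mathcal M}\big(X-g(\hat\theta_\epsilon)\big).$$
As $\Pi_{\mathcal M}$ is 1-Lipschitz, $\hat\theta_\epsilon$ is Lipschitz in $X$ with constant $(1-\delta)^{-1}=1+\epsilon$.

From now on, $g$ and $F_j$ are evaluated at $\theta^*$. Let $e=\Pi_{\mathcal M}(X-g)-\theta^*$. The fixed-point equation gives $\|\hat\theta_\epsilon-\theta^*\|\le\|e\|+\delta\|\hat\theta_\epsilon-\theta^*\|$, so
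$$\|\hat\theta_\epsilon-\theta^*\|\le(1+\epsilon)\|e\|. \tag{6}$$

Partition $[n]$ into exactly $k$ nonempty blocks $B$ on which $\theta^*$ is constant. Since $\theta^*\in\mathcal M$, we have $\|e\|^2\le\langle Z-g,e\rangle$. Writing $e^\pm$ for the positive and negative parts,
$$\|e\|^2\le2\langle Z-g,e\rangle-\|e\|^2=\sum_B(U_B^++U_B^-), \tag{7}$$
where
$$U_B^\pm=\sum_{i\in B}\{\pm2(Z_i-g_i)e_i^\pm-(e_i^\pm)^2\}.$$
We will prove that a block $B=(a:b]$ of length $N$ satisfies
$$\mathbb EU_B^+\le\tfrac12\Lambda_\epsilon(N)\,\mathbb I(b<n)+C\ell(N). \tag{8}$$

**Splitting the scales.** Read the block from its right end. For $i\in[N]$, put
$$v_i=e^+_{b+1-i},\qquad y_i=Z_{b+1-i},\qquad p_i=\sum_jF_j(b+1-i)\ge0.$$
Because $e$ is nondecreasing on $B$, we have $v\in K_N$.

For $i\in[N]$, the term $F_j(a+i-2^j)$ vanishes when $2^j<i$. Thus $\sum_jF_j(a+i-2^j)\le\sum_{j:2^j\ge i}\tau_j$. The right side is nonincreasing in $i$ and has average $\beta:=\Gamma(N)/N$ over $[N]$. Chebyshev's sum inequality and (5) give
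$$U_B^+\le2\langle y-p+\beta\mathbf 1,v\rangle-\|v\|^2.$$
By Lemma 4.2, $\beta^2N\le C\ell(N)$.

We define two deterministic cutoffs. Let $s_1$ be the largest integer $0\le s\le\min\{N,n-b\}$ such that $s(\theta^*_{b+s}-\theta_b^*)^2\le1$. Let
$$s_2=\min\{N,\lfloor(s_1+1)A\rfloor\},\qquad A=\begin{cases}1152\,\delta^{-2}(2+\log_2N)^5,&b<n,\\4,&b=n.\end{cases}$$
Write $v=u+u'$, where $u=\sum_{t\le s_2}c_t(v)\mathbf 1_{(0:t]}$. The vectors $u,u',p$ are nonnegative, so $U_B^+\le V+V'$ with
$$V=2\langle y+\beta\mathbf 1,u\rangle-\|u\|^2,\qquad V'=2\langle y-p+\beta\mathbf 1,u'\rangle-\|u'\|^2.$$

**Bounding $V$.** Let $P$ be the projection of $(y_1,\dots,y_{s_2})$ onto $K_{s_2}$. Let $P'$ be the projection of $(y_1,\dots,y_{s_1})$ onto $K_{s_1}$, padded with zeros; take $P'=0$ if $s_1=0$. Working in $\mathbb R^{s_2}$, we have $u+P'\in K_{s_2}$. Lemma 4.1(a) gives
$$\|P+\beta\mathbf 1\|^2\ge2\langle y+\beta\mathbf 1,u+P'\rangle-\|u+P'\|^2\ge V+\|P'\|^2-2v_1\sum_iP_i'.$$
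By parts (b) and (c) of that lemma and the Cauchy–Schwarz inequality,
$$\mathbb EV\le\tfrac12(H_{s_2}-H_{s_1})+6\beta\sqrt N+\beta^2N+6\sqrt{s_1}\,\|v_1\|_{L^2}.$$

Suppose $s_1\ge1$, and let a bar denote an average. The min-max formula for isotonic regression [Robertson et al., 1988] yields
$$v_1\le\theta^*_{b+s_1}-\theta_b^*+\max_{0\le m<b}|\bar Z_{(m:b+s_1]}|+\max_{0\le m<b}|\bar g_{(m:b+s_1]}|.$$
The increment of $\theta^*$ is at most $s_1^{-1/2}$. Sample means form a reverse martingale, so Doob's inequality bounds the $L^2$ norm of the first maximum by $2s_1^{-1/2}$. Lemma 4.2 bounds the second maximum by $C\sqrt{\ell(s_1)/s_1}$. Since $s_1\le N$, we obtain in all cases
$$\mathbb EV\le\tfrac12(H_{s_2}-H_{s_1})+C\ell(N).$$
Now $H_{s_2}-H_{s_1}\le1+\log\min\{N,A\}$ and $\delta\ge\epsilon/2$. Hence $\mathbb EV$ is at most the right side of (8).

**Bounding $V'$.** If $s_2=N$, then $V'=0$. Otherwise, take $s_2<t\le N$ and choose $j$ with $2^j\le t<2^{j+1}$. Then $2^j>(s_1+1)A/2\ge2(s_1+1)$.

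We claim that $F_j(m)=\tau_j$ for each of the last $2^{j-1}$ indices $m$ of $B$. This holds by definition if $m+2^j>n$, which is always the case when $b=n$. In the remaining case, $b+s_1+1\le m+2^j\le n$. The maximality of $s_1$ then gives
$$\theta^*_{m+2^j}-\theta_m^*>(s_1+1)^{-1/2}.$$
Since $j\le\log_2N$, we also have
$$\frac{\tau_j^2}{\kappa_j^2}=\frac{576(j+1)^2(j+2)^2\log(j+2)}{\delta^2\,2^j}\le\frac{A}{2^{j+1}}<\frac1{s_1+1}.$$
So $\psi_j$ is saturated, which proves the claim. It follows that
$$\sum_{i\le t}p_i\ge2^{j-1}\tau_j=3\sqrt{2^j\log(j+2)}. \tag{9}$$

Let $\gamma_j$ be the sum of $c_t(v)$ over $s_2<t\le N$ with $2^j\le t<2^{j+1}$, and put
$$\xi_j=\Big(2^{-j/2}\max_{t\le\min\{N,2^{j+1}\}}\sum_{i\le t}y_i-3\sqrt{\log(j+2)}\Big)^+.$$
By (9), $\langle y-p,u'\rangle\le\sum_j2^{j/2}\gamma_j\xi_j$. Expanding $\|u'\|^2$ and dropping the nonnegative cross terms between different $j$ gives $\|u'\|^2\ge\sum_j2^j\gamma_j^2$. Also, $2\beta\langle\mathbf 1,u'\rangle\le2\beta^2N+\|u'\|^2/2$. Therefore
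$$V'\le2\beta^2N+2\sum_j\xi_j^2.$$
Lévy's maximal inequality gives $\mathbb P(\xi_j>x)\le(j+2)^{-9/4}e^{-x^2/4}$ for $x>0$. Thus $\sum_j\mathbb E\xi_j^2\le C$ and $\mathbb EV'\le C\ell(N)$. This proves (8).

**Summing over blocks.** The map $(\theta_i)\mapsto(-\theta_{n+1-i})$ preserves $\mathcal M$, $f_\epsilon$ and the law of $Z$. Hence (8) also holds for $U_B^-$, with $\mathbb I(a>0)$ in place of $\mathbb I(b<n)$.

In (7) there are thus $2(k-1)$ terms of the form $\frac12\Lambda_\epsilon(|B|)$. Each block appears at most twice, so the average length in these terms is at most $n/(k-1)$. By concavity,
$$\mathbb E\|e\|^2\le(k-1)\Lambda_\epsilon\Big(\frac n{k-1}\Big)+Ck\,\ell(n/k)\le(k-1)\Lambda_\epsilon(n/k)+Ck\,\ell(n/k).$$
Finally, $\epsilon\Lambda_\epsilon(n/k)\le C$, so the factor $(1+\epsilon)^2$ from (6) changes only the constant in the last term. ∎

### 4.2 Proofs of lower bounds

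We use the following inequality of Talagrand [1996]. If $\nu$ is the standard Gaussian measure on $\mathbb R^d$, then every probability measure $\mu$ satisfies
$$W_2^2(\mu,\nu)\le2D(\mu\|\nu), \tag{10}$$
where $W_2$ is the quadratic Wasserstein distance and $D$ is the Kullback–Leibler divergence. The main step is a Bayes risk bound for one change-point.

**Proposition 4.1.** *Let $h_a=\mathbf 1_{(a:N]}\in\mathbb R^N$ for $0\le a\le N$, and let $Z\sim N(0,I_N)$. If $T:\mathbb R^N\to\mathbb R^N$ is $(1+\epsilon)$-Lipschitz with $\epsilon\in[0,1]$, then*
$$\frac1{N+1}\sum_{a=0}^N\mathbb E\|T(h_a+Z)-h_a\|^2\ge H_N-C-9\epsilon\sqrt N.$$

*Proof.* Put $L=1+\epsilon$ and $e_a(z)=T(h_a+z)-h_a$. Write $\bar{\mathbb E}$ for expectation followed by averaging over $a$.

**Test vectors.** Extend $Z$ to independent standard Gaussians $Z_{1-N},\dots,Z_{2N}$. The symbol $Z$ still denotes $(Z_1,\dots,Z_N)$. Define
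$$P^{a,-}=\Pi_{K_N}(Z_a,Z_{a-1},\dots,Z_{a-N+1}),\qquad P^{a,+}=\Pi_{K_N}(-Z_{a+1},\dots,-Z_{a+N}).$$
For distinct $a,b\in\{0,\dots,N\}$, set $c_{ab}=c_{a-b}(P^{a,-})$ if $b<a$, and $c_{ab}=c_{b-a}(P^{a,+})$ if $b>a$. Let
$$\phi_a=\sum_{b\ne a}c_{ab}(h_b-h_a).$$
Take $y$ and $P$ as in Lemma 4.1 with $s=N$. If $|a-b|=t$, then $c_{ab}$ and $c_{ba}$ both have the law of $c_t(P)$. In particular, they have the same mean $w_t>0$.

Let $P^{[s]}=\sum_{t\le s}c_t(P)\mathbf 1_{(0:t]}$. Lemma 4.1(a) gives $\langle y,P^{[s]}\rangle=\langle P,P^{[s]}\rangle\ge0$, so
$$2\langle y,P^{[s]}\rangle-\|P^{[s]}\|^2=\|P\|^2-\|P-P^{[s]}\|^2.$$
The $i$th entry of $P-P^{[s]}$ is $P_{\max\{i,s+1\}}$. By Lemma 4.1(c),
$$\mathbb E\|P-P^{[s]}\|^2\le2+\sum_{i=s+1}^N\frac2i,$$
and the average of this bound over $0\le s\le N$ is at most 4.

On $(0:a]$, the vector $\phi_a$ is $(P^{a,-})^{[a]}$ in reverse order. On $(a:N]$, it is $-(P^{a,+})^{[N-a]}$. Adding the two sides and using Lemma 4.1(b), we get
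$$\langle Z,\phi_a\rangle\ge0,\qquad\bar{\mathbb E}\{2\langle Z,\phi_a\rangle-\|\phi_a\|^2\}\ge H_N-8. \tag{11}$$

**Comparing two locations.** Let $|a-b|=t\ge1$, so that $\|h_b-h_a\|^2=t$. For all $z,z'$, the Lipschitz property says that
$$\|h_b-h_a+e_b(z')-e_a(z)\|^2\le L^2\|h_b-h_a+z'-z\|^2.$$
Expanding and dropping $\|e_b(z')-e_a(z)\|^2$ gives
$$\begin{aligned}2\langle h_b-h_a,L^2z-e_a(z)\rangle+2\langle h_a-h_b,L^2z'-e_b(z')\rangle\qquad\\ \le(L^2-1)t+L^2\|z-z'\|^2.\end{aligned} \tag{12}$$

Let $\mu_{ab}$ have density $c_{ab}/w_t$ with respect to the law $\nu$ of the extended noise. Since $0\le c_t(P)\le P_t$, Jensen's inequality and Lemma 4.1(c) give
$$D(\mu_{ab}\|\nu)\le\log\frac{\mathbb Ec_{ab}^2}{w_t^2}\le\log\frac2{w_t^2}.$$
The same holds for $\mu_{ba}$. By (10) and the triangle inequality, $W_2^2(\mu_{ab},\mu_{ba})\le8\log(2/w_t^2)$.

Integrate (12) against an optimal coupling of $\mu_{ab}$ and $\mu_{ba}$, with $z,z'$ the coordinates indexed by $[N]$, and multiply by $w_t$. Using $L^2-1\le3\epsilon$ and $L^2\le4$, we obtain
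$$\begin{aligned}2\mathbb E\,c_{ab}\langle h_b-h_a,L^2Z-e_a(Z)\rangle+2\mathbb E\,c_{ba}\langle h_a-h_b,L^2Z-e_b(Z)\rangle\qquad\\ \le3\epsilon tw_t+32w_t\log(2/w_t^2).\end{aligned}$$
The right side is nonnegative, and at most $N+1$ unordered pairs are at distance $t$. Summing over pairs gives
$$2\bar{\mathbb E}\langle\phi_a,L^2Z-e_a(Z)\rangle\le3\epsilon\sum_{t=1}^Ntw_t+32\sum_{t=1}^Nw_t\log(2/w_t^2). \tag{13}$$

**Bounding (13).** We have $\sum_{t\ge i}w_t=\mathbb EP_i\le\sqrt{2/i}$. Hence
$$\sum_ttw_t=\sum_i\mathbb EP_i\le3\sqrt N,\qquad\sum_tw_t\log t\le\sum_tw_tH_t=\sum_i\frac{\mathbb EP_i}i\le C.$$
The inequality $\log x\le x$, applied at $x=\sqrt2/(w_tt^2)$, gives
$$w_t\log(2/w_t^2)\le4w_t\log t+2\sqrt2\,t^{-2}.$$
So the right side of (13) is at most $9\epsilon\sqrt N+C$. Therefore
$$\begin{aligned}\bar{\mathbb E}\|e_a(Z)\|^2&\ge\bar{\mathbb E}\{2\langle\phi_a,e_a(Z)\rangle-\|\phi_a\|^2\}\\&\ge\bar{\mathbb E}\{2L^2\langle\phi_a,Z\rangle-\|\phi_a\|^2\}-9\epsilon\sqrt N-C.\end{aligned}$$
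Since $L\ge1$, (11) finishes the proof. ∎

*Proof of Theorem 3.1.* Let $N=\lfloor\min\{n/(k-1),\epsilon^{-2}\}\rfloor\ge1$. For $r\in[k-1]$, put $I_r=((r-1)N:rN]$. Draw $a_1,\dots,a_{k-1}$ independently and uniformly from $\{0,\dots,N\}$, and let $\theta^*\in\mathcal S_k$ have $t_r=(r-1)N+a_r$.

On $I_r$, the signal equals $(r-1)\mathbf 1+h_{a_r}$. The observations outside $I_r$ are independent of $(a_r,Z_{I_r})$. Conditionally on them, $T(X)_{I_r}-(r-1)\mathbf 1$ is a $(1+\epsilon)$-Lipschitz function of $h_{a_r}+Z_{I_r}$. Since $\epsilon\sqrt N\le1$, Proposition 4.1 bounds the Bayes risk on $I_r$ below by $H_N-C$. Now sum over $r$ and use $H_N\ge\log(N+1)\ge\Lambda_\epsilon(n/k)$. ∎

*Proof of Corollary 3.1.* Theorems 2.1 and 3.1 give (3), and with it the upper bound in the second assertion. By (1), $k\,\ell(n/k)\le CR_\epsilon(n,k)$. Theorem 3.1 then gives
$$(k-1)\Lambda_\epsilon(n/k)\le R_\epsilon(n,k)+Ck\le CR_\epsilon(n,k).$$
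Adding these two inequalities and using $k-1\ge k/2$ proves the lower bound. ∎

### 4.3 Proofs of auxiliary results

*Proof of Lemma 4.1.* Projection onto a closed convex cone satisfies $\langle y-P,v\rangle\le0$ for all $v\in K_s$, and $\langle y-P,P\rangle=0$. The latter quantity is the sum of the nonpositive terms $c_t(P)\langle y-P,\mathbf 1_{(0:t]}\rangle$, so each term vanishes. This proves (a).

Let $Q$ be the projection of $y$ onto the nonincreasing vectors. Then $P=Q^+$ [Robertson et al., 1988], and $\mathbb E\|Q\|^2=H_s$ [Amelunxen et al., 2014]. Reversing and negating $y$ shows that $\|Q^+\|$ and $\|Q^-\|$ have the same law, which proves (b).

The min-max formula gives $P_i\le\max_{i\le t\le s}(\bar y_{(0:t]})^+$. These positive parts form a reverse submartingale, so Doob's inequality yields
$$\mathbb EP_i^2\le4\,\mathbb E\{(\bar y_{(0:i]})^+\}^2=2/i.$$
By Minkowski's inequality, $\|\sum_iP_i\|_{L^2}\le\sum_{i\le s}\sqrt{2/i}\le3\sqrt s$. ∎

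*Proof of Lemma 4.2.* Let $q=\lfloor\log_2t\rfloor$. For every $j$,
$$2^{-j/2}\min\{2^j,t\}\le\sqrt{2t}\,2^{-|j-q|/2},\qquad\log(j+2)\le\log(q+2)+|j-q|.$$
Summing over $j$ gives $\Gamma(t)\le C\sqrt{t\log(q+2)}\le C\sqrt{t\,\ell(t)}$.

By (5), scale $j$ contributes $\sum_{i\in I}F_j(i)-\sum_{i\in I-2^j}F_j(i)$ to $\sum_{i\in I}g_i(\theta)$. After common indices cancel, each sum has $\min\{2^j,|I|\}$ terms, all in $[0,\tau_j]$. Their difference is thus at most $\tau_j\min\{2^j,|I|\}$ in absolute value. ∎
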